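\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}

\title{A Critical Phase on the Nishimori Line of a Four-Dimensional $\pm J$ Ising Spin Glass with Multi-Spin Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic Ising spin glass on $\Z^4$, with finite-range multi-spin interactions and independent, identically distributed $\pm J$ couplings, is proved to be critical on a whole interval of the Nishimori line. Throughout this low-temperature interval, the domain-wall free energy on tori of a fixed shape stays close in law, uniformly in the size, to the logarithm of a ratio of theta functions with a continuously varying parameter. Correlation functions under free and fixed boundary conditions differ by at least $cr^{-4}$ in a box of radius $r$. The model also gives a local stabilizer code on qubits that has no sharp threshold under independent bit flips. For comparison, we show that the same lattice has a sharp domain-wall threshold when the couplings are Gaussian. Thus the phases on the Nishimori line, unlike the Griffiths inequalities, depend on the bond randomness.
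\end{abstract}

\noindent{\bf Keywords:} spin glass, Nishimori line, Griffiths inequality, critical phase, domain wall, sharp threshold

\section{Introduction}

On the Nishimori line \cite{Nis}, the correlation functions of an Ising spin glass obey the second Griffiths inequality
\begin{equation}
\frac{d}{d\beta_B}[\langle S_C\rangle]\ge 0 .
\label{GII}
\end{equation}
Here $S_C$ is any product of spins and $\beta_B$ controls any one interaction, which may involve any number of spins. Morita, Nishimori and Contucci proved (\ref{GII}) for Gaussian couplings \cite{MNC}. Kitatani proved it for a class that includes $\pm J$ couplings \cite{Kit}. The two kinds of randomness therefore share its consequences: thermodynamic limits under free and fixed boundary conditions, and comparisons of multicritical points.

Monotonicity does not say that the passage from disorder to order takes place at one point. Statements of this kind are known for Ising ferromagnets with pair interactions \cite{ABF} and for monotone Boolean functions with small influences \cite{KKL,Fri}. In coding theory, optimal decoding is a problem on the Nishimori line \cite{DKLP,CF}. There, sharp thresholds are known for the block error of classical linear codes of large distance \cite{TZ}, and for the bit error of symmetric codes under erasures \cite{KKM}.

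Intermediate critical phases, on the other hand, are familiar for variables with many states. They were established for pure $\Z_N$ models with large $N$, namely the clock model in two dimensions \cite{FS1} and the gauge model in four \cite{FS2}. A critical phase has also been proposed for noisy $\Z_N$ toric codes with $N>4$ \cite{VL}. Emergent photons have been argued for in pure models with discrete variables \cite{HFB,NSU}. We know of no proof of a critical phase for a finite-range Ising system with independent couplings on the Nishimori line.

It is therefore natural to ask whether such a phase can exist, and whether the answer is the same for $\pm J$ and Gaussian couplings, as it is for (\ref{GII}). The main result of this paper is that a critical phase does exist for $\pm J$ couplings, in a specially constructed four-dimensional model with multi-spin interactions. We also show that, with Gaussian couplings, the domain-wall free energy of this model has a sharp threshold.

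\section{The Model and the Bond Randomness}

We consider Hamiltonians
\begin{equation}
{\cal H}=-\sum_b J_bS_b ,
\end{equation}
where each bond $b$ is associated with a product $S_b$ of Ising spins and the $J_b$ are independent. Thermal and configurational averages are written as $\langle\cdots\rangle$ and $[\cdots]$. The symbol $\E$ averages over all random variables present. We always work on the Nishimori line. For $\pm J$ randomness this means
\begin{equation}
{\rm Prob}(J_b=-1)=1-{\rm Prob}(J_b=1)=p,\qquad e^{-2\beta}=\frac p{1-p}.
\end{equation}
For Gaussian randomness it means $\beta J_b=s(s+g_b)$, with $s>0$ and $g_b$ standard normal. In both cases $[\langle S_C\rangle]=[\langle S_C\rangle^2]$.

Our model depends on one integer $a\ge2$, and we put $q=a^{40}$. It is defined on $\Z^4$ and on the tori of size $L\times L\times aL\times aL$, with $L\ge8$ even. Links, plaquettes and three-dimensional cubes are denoted by $e$, $P$ and $Q$, and have their standard orientations. The coboundary operator is $d$, its transpose is $\partial$, and $(\cdot,\cdot)$ is the standard scalar product.

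For a plaquette based at $y$ and transverse to the directions $k,l$, set
\begin{equation}
\sigma_P=(-1)^{y_k+y_l},\qquad \epsilon(P,Q)=\sigma_P\,d_{QP}\in\{\pm1\}\quad (P\subset Q).
\end{equation}
Two opposite faces of a cube have opposite values of $\sigma$ and equal values of $\epsilon$. The bonds and spins are defined as follows.

\begin{itemize}
\item Each cube carries two \emph{terminals}, $(Q,+)$ and $(Q,-)$.
\item A \emph{type} is a plaquette or a cube. A plaquette $P$ has four \emph{legs}, attached to the terminals $(Q,\epsilon(P,Q))$ of the four cubes containing it. A cube has two legs, attached to its own terminals.
\item A \emph{bond} is a type together with an element of $\{1,\dots,q\}^4$. The entries are the colours of the legs. For a cube the last two entries are idle.
\item A \emph{check} is the set of bonds that have a leg of a given colour at a given terminal. A set of bonds is \emph{even} if it meets every check in an even number of bonds.
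\item At each site $y$ there is one \emph{spin} for each even set whose types all lie in $y+[-1,1]^4$. We call these even sets \emph{local}. The product $S_b$ runs over all spins whose set contains $b$.
\end{itemize}
The interaction has finite range and period two, and there are finitely many spins at each site.

Let $\cal T$ be the set of plaquettes in the directions $1,2$ whose base point has $y_1=y_2=0$. Let $\Omega$ consist of the bonds with type in $\cal T$ and colours $(1,1,1,1)$. A cube contains either no member of $\cal T$ or two opposite ones, so $\Omega$ is even. Reversing the couplings in $\Omega$ is thus the analogue of imposing antiperiodic boundary conditions. We write $J^\Omega$ for the resulting couplings and define the domain-wall free energy, in units of the temperature, by
\begin{equation}
\Delta_L=\log\frac{Z(J)}{Z(J^\Omega)},\qquad f_L=\tanh\frac{\Delta_L}2,\qquad m_L=[f_L].
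\end{equation}
If $S_b$ is multiplied by an auxiliary spin $S_*$ for each $b\in\Omega$, then $f_L=\langle S_*\rangle$. Hence $m_L=[f_L^2]$, and $m_L$ is monotonic by (\ref{GII}). The limits $m_L\to0$ and $m_L\to1$ mean $\Delta_L\to0$ and $\Delta_L\to+\infty$ in probability, respectively.

\section{The results on the Nishimori line}

For $v>0$ and a standard normal variable $g$, let
\begin{equation}
\vartheta_v(u)=\frac{\sum_{j\in\Z}(-1)^je^{-(u+j)^2/2v}}{\sum_{j\in\Z}e^{-(u+j)^2/2v}},
\qquad \Theta(v)=\E\,\vartheta_v(\sqrt v\,g).
\end{equation}
Folding the Gaussian integral onto $[0,1]$ gives $\Theta(v)=\E\,\vartheta_v(\sqrt v\,g)^2$. The function $\Theta$ is continuous and takes values in $(0,1)$. It tends to $1$ as $v\to0$ and to $0$ as $v\to\infty$. We parametrize the Nishimori line of the $\pm J$ model by
\begin{equation}
v=-\frac{q^4}{2a^2}\log(1-2p).
\end{equation}

\begin{theorem}
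Let $0<v_1<v_2$ and $\varepsilon>0$, and let $a$ be sufficiently large. For $\pm J$ couplings, every even $L\ge8$ and every $v\in[v_1,v_2]$, the variables $f_L$ and $g$ can be coupled so that
\begin{equation}
\E\,\bigl|f_L-\vartheta_v(\sqrt v\,g)\bigr|\le\varepsilon .
\end{equation}
In particular, $|m_L-\Theta(v)|\le\varepsilon$.
\end{theorem}

The integer $a$ is fixed before $L$ tends to infinity. For small $\varepsilon$ we thus have one model in which $m_L$ stays away from $0$ and $1$ on a fixed interval of temperatures.

The next statement shows that the correlation length is infinite there. For a bond $b$ of the model on $\Z^4$, take the box of radius $r$ about the base point of its type. Under free boundary conditions we keep the bonds whose spins all lie in the box. Under fixed boundary conditions we set the spins outside the box to $+1$.

\begin{corollary}
Let $0<v_1<v_2$ and let $a$ be sufficiently large. There is $c>0$ such that, for $\pm J$ couplings, all $v\in[v_1,v_2]$ and all $r\ge2$,
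\begin{equation}
\max_b\Bigl([\langle S_b\rangle]^{\rm fixed}_r-[\langle S_b\rangle]^{\rm free}_r\Bigr)\ge c\,r^{-4}.
\label{slow}
\end{equation}
\end{corollary}

For the comparison with Gaussian randomness we prove the following general statement.

\begin{theorem}
Let $0<s'<s$ and $\delta>0$. There is a number $K$ with the following property. Take any finite system with Gaussian couplings and any product $S_C$ such that $[\langle S_C\rangle]\ge\delta$ at $s'$. Then there is a set $B$ of at most $K$ bonds such that $[\langle S_C\rangle]\ge1-\delta$ at $s$, once $S_b=1$ is imposed for all $b\in B$. The set $B$ is invariant under every permutation of the bonds that preserves $\langle S_C\rangle$ as a function of the couplings.
\end{theorem}

In our model $\langle S_*\rangle$ is invariant under even translations, as we show in \S4.1. Hence $B$ is empty for large $L$, and for Gaussian couplings
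\begin{equation}
\min\{m_L(s'),\,1-m_L(s)\}\to0\qquad(L\to\infty,\ s'<s).
\label{sharp}
\end{equation}

Let us explain the idea of Theorem 1. Negative bonds are so sparse that two of them rarely share a check. Counting the frustrated checks then measures an integer flux, although each check measures only a parity. The integer flux determines an almost Gaussian variable $U$ modulo one, and this gives the theta functions. Two kinds of defects could spoil the picture. One comes from bonds that do share a check, and the other from the discreteness of the number of negative bonds. In four dimensions both are small loops, and a single Peierls estimate controls them.

\section{The proof of the first theorem}

We take an arbitrary sequence of systems with $a\to\infty$, $L\ge8$ even, and $v\in[v_1,v_2]$ convergent. It suffices to find variables $U$ that are asymptotically normal, with mean zero and variance $v$, and satisfy
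\begin{equation}
\E|f_L-\vartheta_v(U)|\to0 .
\label{goal}
\end{equation}
Until \S4.5, constants $C$ do not depend on $a$ or $L$.

\subsection{The basic transformation of the domain-wall free energy}

We regard sets of bonds as vectors over $\mathbb F_2$. Let $\cal C$ be the span of the local even sets. Let $\Sigma_{ij}$ be the plane of plaquettes through the origin in the directions $i,j$.

\begin{lemma}
The orthogonal complement of $\cal C$ is spanned by the checks and the six sets $\{b:\mbox{the type of $b$ lies in }\Sigma_{ij}\}$.
\end{lemma}

The proof is given in Appendix A. The set $\Omega$ is orthogonal to all these vectors except the one for $\Sigma_{12}$. The same holds for its even translates, which therefore differ from $\Omega$ by gauge transformations. This proves the translation invariance used in (\ref{sharp}).

Put on each bond an independent Poisson number of marks with mean $-\frac12\log(1-2p)$, and let $J_b=-1$ when this number is odd. This gives the $\pm J$ distribution. The total numbers $n_t$ of marks of the types $t$ are independent Poisson variables with mean $\mu=a^2v$. Given $n=(n_t)$, the colours of all legs of all marks are independent and uniform. Define
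\begin{gather}
N_P=\sigma_Pn_P,\qquad M_Q^\pm=n_Q+\sum_{P\subset Q:\ \epsilon(P,Q)=\pm}n_P,\\
k_{ij}=\sum_{P\in\Sigma_{ij}}N_P,\qquad \ell=(-1)^{k_{12}},\qquad U=\frac1{(aL)^2}\sum_{P\parallel 12}N_P .
\end{gather}
Thus $M_Q^\pm$ is the number of legs of marks at $(Q,\pm)$, and $M^+-M^-=dN$. There are $a^2L^4$ plaquettes in the directions $1,2$, and half of them have each sign. Hence, for every real $t$,
\begin{equation}
\E e^{tU}=\exp\Bigl\{a^2L^4\mu\Bigl(\cosh\frac t{(aL)^2}-1\Bigr)\Bigr\}=e^{t^2v/2}+o(1).
\label{mgf}
\end{equation}
Parallel planes are homologous. So there is a real 3-chain $\alpha'$ with $\partial\alpha'=(aL)^{-2}1_{\parallel12}-1_{\Sigma_{12}}$, and
\begin{equation}
U-k_{12}=(\alpha',dN).
\label{Uk}
\end{equation}

Let $\cal G$ be the $\sigma$-field generated by the parities of the numbers of negative bonds in the checks, and by the parities of the five $k_{ij}$ other than $k_{12}$. On the Nishimori line, $Z(J)$ is proportional to the probability of the coset of $\cal C$ that contains the set of negative bonds. By Lemma 1, an atom of $\cal G$ is the union of the cosets of $J$ and $J^\Omega$, and $\ell$ distinguishes them. Therefore $f_L=\ell\,\E(\ell\mid{\cal G})$.

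Let $\cal F$ be generated by all the integers $M_Q^\pm$ and the same five integers $k_{ij}$. Given $n$, the law of the check parities depends only on $M^\pm$. Thus $\ell$ and $\cal G$ are independent given $\cal F$, and we obtain
\begin{equation}
f_L=\ell\;\E\bigl(\E(\ell\mid{\cal F})\bigm|{\cal G}\bigr).
\label{tower}
\end{equation}

We use the following estimate twice. Its proof is given in Appendix B.

\begin{lemma}
Let $\alpha$ be a real 1-cochain on the torus such that every value of $d\alpha$ is within $L^{-2}$ of an integer. Let $x$ be a random integer 1-chain. Suppose that each $x_e$ is a function of independent variables $\omega_y$ at the sites within distance $R_0$ of $e$, and that $\E|x_e|^{16}\le\eta$. There are $\eta_0,C>0$, depending only on $R_0$, such that if $\eta\le\eta_0$, then some function $H$ of modulus one satisfies
\begin{equation}
\E\bigl|H(\partial x)-e^{2\pi i(\alpha,x)}\bigr|^2\le Ca^2\eta^{3/4}.
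\end{equation}
\end{lemma}

\subsection{The information contained in the checks}

Call a check odd if it contains an odd number of negative bonds. Let $F_Q$ be the number of odd checks at $(Q,+)$ minus the number at $(Q,-)$. Then
\[
F=dN+2x
\]
for an integer 3-cochain $x$. Put $M_Q=M_Q^++M_Q^-$. We have $|x_Q|\le M_Q$, and $x_Q=0$ unless two legs at a terminal of $Q$ have the same colour. Given $n$, this has probability at most $M_Q^2/q$. Hence
\[
\E|x_Q|^{16}\le \E M_Q^{18}/q\le Ca^{-4}.
\]

On the dual torus, $x$ is a 1-chain and $\alpha'$ is a 1-cochain, and they satisfy the assumptions of Lemma 2. The boundary of this 1-chain is $dx=\frac12dF$, which is determined by the checks. By (\ref{Uk}),
\[
\ell e^{i\pi U}=e^{i\pi(\alpha',F)}e^{-2\pi i(\alpha',x)} .
\]
Lemma 2 therefore approximates $\ell e^{i\pi U}$, with mean square error $C/a$, by a function of the check parities of modulus one. Since $\vartheta_v(u+1)=-\vartheta_v(u)$, the variable $\ell\vartheta_v(U)$ is a Lipschitz function of $\ell e^{i\pi U}$, uniformly in $v\in[v_1,v_2]$. We conclude that
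\begin{equation}
\E\,\bigl|\E(\ell\vartheta_v(U)\mid{\cal G})-\ell\vartheta_v(U)\bigr|\to0 .
\label{known}
\end{equation}

\subsection{The dual estimate}

We next show that even the integer data $\cal F$ say essentially nothing more about $\ell$. The method is a form of the duality between channels and codes \cite{Ren}.

Let $X=(M^\pm,(k_{ij}))$ include all six $k_{ij}$. We regard $X$ and $U$ as linear functions of $n\in\Z^{\rm types}$. By (\ref{Uk}), $U$ is a function of $X$. To a 2-cochain $A$ we associate the vector $RA$ with
\[
(RA)_P=\sigma_PA_P,\qquad (RA)_Q=-\sum_{P\subset Q:\ \epsilon(P,Q)=+}\sigma_PA_P .
\]
It has $N=A$, $M^+=0$ and $M^-=-dA$. The vectors $\lambda_e=R\,d1_e$ thus lie in the kernel of $X$. Adding $\tau=R1_{\cal T}$ to $n$ increases $k_{12}$ and $U$ by one, and changes no other component of $X$. Let $\nu$ be the probability mass function of $X$, and put
\begin{equation}
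w_j=\frac{\nu(X+jX(\tau))}{\nu(X)},\qquad\mbox{so that}\qquad
\ell\,\E(\ell\mid{\cal F})=\frac{\sum_j(-1)^jw_j}{\sum_jw_j}.
\label{post}
\end{equation}
We claim that, for each fixed integer $j$,
\begin{equation}
\E\sqrt{w_j}\ge e^{-j^2/8v}-o(1).
\label{aff}
\end{equation}

Let $\chi\in\ell^2(\Z^{\rm types})$ be the square root of the law of $n$. Let $\theta\in[-\frac12,\frac12)^{\rm types}$ be random with density $|\hat\chi|^2$, where $\hat\chi$ is the Fourier transform. The coordinates of $\theta$ are independent, identically distributed and symmetric.

Let $\kappa(\theta)$ be a function of the numbers $(\lambda_e,\theta)$ modulo one, with $|\kappa|\le1$. Its Fourier coefficients are supported on the lattice generated by the $\lambda_e$. The Fourier multiplier $\kappa$ is therefore a contraction that acts separately on each level set of $X$. The multiplier $e^{2\pi ij(\tau,\theta)}$ is the translation by $j\tau$. Plancherel's identity and the Cauchy--Schwarz inequality on each level set give
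\begin{equation}
\bigl|\E\, e^{2\pi ij(\tau,\theta)}\kappa(\theta)\bigr|\le\sum_{X}\sqrt{\nu(X)\,\nu(X+jX(\tau))}=\E\sqrt{w_j}.
\label{dual}
\end{equation}

We need two moments of $\phi=2\pi\theta_t$. By Plancherel's identity,
\begin{align*}
\E\cos\phi&=\E\sqrt{n_t/\mu}=1-\frac1{8\mu}+O(\mu^{-2}),\\
\E\cos2\phi&=\frac1\mu\,\E\sqrt{n_t(n_t-1)}=1-\frac1{2\mu}+O(\mu^{-2}).
\end{align*}
The first expansion uses $\sqrt{1+z}=1+\frac z2-\frac{z^2}8+\frac{z^3}{16}+O(z^4)$ for $z\ge-1$. The second uses $\sqrt{n(n-1)}=n-\frac12+O(\frac1{n+1})$. Together they give $\E(1-\cos\phi)^2=O(\mu^{-2})$, and so
\begin{equation}
\E\phi^4=O(\mu^{-2}),\qquad \E\phi^2=\frac1{4\mu}+O(\mu^{-2}).
\label{mom}
\end{equation}

Now let $\xi=R^{\sf T}\theta$, a real 2-chain. Then $(\lambda_e,\theta)=(\partial\xi)_e$. Let $x$ be the integer 1-chain for which $\partial\xi+x$ takes values in $[-\frac12,\frac12)$. Each $(\partial\xi)_e$ is a combination of boundedly many nearby $\theta_t$ with bounded coefficients. Thus $|x_e|\le C$, and $\E|x_e|^{16}\le Ca^{-4}$ by (\ref{mom}).

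The cochain $I=L^{-2}1_{\parallel12}$ is the average of the translates of the cocycle $1_{\cal T}$. Hence $1_{\cal T}-I=d\alpha$ for a real 1-cochain $\alpha$, and
\[
(\tau,\theta)=(I,\xi)+(\alpha,\partial\xi+x)-(\alpha,x).
\]
Apply Lemma 2 to this $\alpha$ and $x$, and take
\[
\kappa=\bigl(e^{-2\pi i(\alpha,\partial\xi+x)}H(\partial x)\bigr)^j .
\]
This choice is allowed, because $\partial\xi+x$ and $\partial x=\partial(\partial\xi+x)$ depend only on $\partial\xi$ modulo one. From (\ref{dual}) we get
\[
\E\sqrt{w_j}\ge\bigl|\E e^{2\pi ij(I,\xi)}\bigr|-C|j|a^{-1/2}.
\]
The cube components of $RI$ vanish, since opposite faces cancel. Therefore $(I,\xi)=L^{-2}\sum_{P\parallel12}\sigma_P\theta_P$. By (\ref{mom}) and Lyapunov's central limit theorem, $2\pi(I,\xi)$ is asymptotically normal with variance $a^2/4\mu=1/4v$. This proves (\ref{aff}).

\subsection{The domain-wall free energy on the Nishimori line}

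The bound (\ref{aff}) is the value that the Gaussian variable $U$ alone would give. This determines $w_j$ as follows. Let $r_j(u)=\exp\{-(ju+j^2/2)/2v\}$. Expanding the square and shifting $X$ in the first term, we have
\[
\E\,\frac{(\sqrt{w_j}-r_j(U))^2}{r_j(U)}\le \E\,\frac1{r_j(U-j)}+\E\,r_j(U)-2\,\E\sqrt{w_j}.
\]
By (\ref{mgf}), each of the first two terms on the right is $e^{-j^2/8v}+o(1)$. The left side thus tends to zero by (\ref{aff}). Since $U$ is tight,
\[
w_j-\frac{e^{-(U+j)^2/2v}}{e^{-U^2/2v}}\to0\quad\mbox{in probability.}
\]

To control large $|j|$, let $U'$ be a conditionally independent copy of $U$ given $\cal F$. Chebyshev's inequality gives
\[
\E\,\frac{\sum_{|j|>k}w_j}{\sum_jw_j}={\rm Prob}(|U'-U|>k)\le\frac{8v}{k^2}.
\]
It now follows from (\ref{post}) that $\E|\E(\ell\mid{\cal F})-\ell\vartheta_v(U)|\to0$. Combining this with (\ref{tower}) and (\ref{known}) yields (\ref{goal}), and Theorem 1 is proved.

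\subsection{The dependence on the boundary condition}

We prove Corollary 1. Fix $a$ so large that $m_L(1-m_L)\ge c_0>0$ for all $L$ and all $v\in[v_1,v_2]$. Constants may now depend on $a$. Take $L=2r+16$.

Given $b$, translate $\Omega$ by an even vector so that none of its bonds involves a spin in the box about $b$. This does not change $f_L$. Put $D_b=\langle S_*S_b\rangle-\langle S_*\rangle\langle S_b\rangle$. By eq.~(44) of Ref.~\cite{Kit}, imposing $S_*=1$ increases $[\langle S_b\rangle]$ by $[D_b^2/(1-\langle S_*\rangle^2)]$. By (\ref{GII}), the values before and after this change both lie between the free and fixed values for the box. Hence
\[
[D_b^2]\le[\langle S_b\rangle]^{\rm fixed}_r-[\langle S_b\rangle]^{\rm free}_r .
\]
Reversing $J_b$ changes $f_L$ by $tD_b/(1+t\langle S_b\rangle)$, where $t=-\tanh(2\beta J_b)$. The Efron--Stein inequality then gives
\[
c_0\le m_L-m_L^2={\rm Var}\,f_L\le C\sum_b[D_b^2].
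\]
There are at most $Cr^4$ bonds, and (\ref{slow}) follows.

\section{The proof of the second theorem}

The notation in this section is independent of that in \S4. We use standard facts about Wiener chaos \cite{Nua}. The number operator is $\mathsf N$, and $\|\cdot\|$ is the $L^2$ norm.

\subsection{The basic transformation of the correlation function}

Put $Y=s+g$. For a spin configuration $S$, define $g^S$ by $s+g^S_b=S_bY_b$. Call a function $u$ \emph{covariant} if $u(g^S)=S_Cu(g)$ for all allowed $S$.

Let $f(g)$ be $\langle S_C\rangle$ at $s'$, and put $\rho=s'/s$ and $u=\rho^{\mathsf N}f$. By Mehler's formula, $u$ is the correlation at the couplings $s'(\rho Y+\sqrt{1-\rho^2}\,\tilde g)$, averaged over an independent standard normal vector $\tilde g$. Thus $u$ is covariant, and $\E u\ge\delta$.

For $t>0$ let $B=\{b:\|\partial_bu\|^2>t\}$. This set has the required invariance, and $|B|\le t^{-1}\max_kk\rho^{2k}$. Impose $S_b=1$ on $B$ and average $u$ and $f$ over the variables $g_b$ with $b\in B$. If no $t$ works for all systems, we obtain a sequence of systems with $[\langle S_C\rangle]<1-\delta$ at $s$, and covariant functions such that
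\begin{equation}
u=\rho^{\mathsf N}f,\qquad\|f\|\le1,\qquad \E u\ge\delta,\qquad\max_b\|\partial_bu\|\to0 .
\end{equation}
We derive a contradiction, taking all limits along a free ultrafilter.

Sample $S$ from the Gibbs measure at $s$ and put $g'=g^S$. The joint density of $(Y,S)$ is proportional to
\[
\exp\Bigl\{-\tfrac12|Y|^2+s\sum_bY_b(1+S_b)-\log Z(Y)\Bigr\}.
\]
It is invariant under $Y_b\mapsto S_bY_b$. So $g'$ is standard normal, and for any polynomial $F$ the difference $F(g)-F(g')$ has mean zero given $S$. Since $\log Z$ is convex, the Brascamp--Lieb inequality \cite{BL} gives a Poincar\'e inequality with constant one conditionally on $S$. Hence
\begin{equation}
\E\,(F(g)-F(g'))^2\le\E\,|\nabla F(g)-S\nabla F(g')|^2 ,
\label{BL}
\end{equation}
where $S$ multiplies the component $b$ by $S_b$.

\subsection{The limiting Gaussian variables}

The following decomposition is closely related to those of Refs.~\cite{DS,HMP}. Let ${\cal K}_k$ be the Hilbert space of bounded sequences in the $k$th chaos, modulo null sequences. By hypercontractivity, products of such sequences are well defined. For $k\ge1$, let ${\cal P}_k\subset{\cal K}_k$ be the orthogonal complement of the Wick products of elements of lower positive orders.

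Let $W\in{\cal P}_k$ have symmetric kernel $w$, and put $A_W=(w,\nabla^k)$. For $0<r<k$, the kernel $w$, viewed as a matrix with $r$ and $k-r$ indices, has operator norm tending to zero. All its partial contractions are therefore negligible. The product formula and the Leibniz rule then give three facts in the limit:
\begin{itemize}
\item $WG$ is the Wick product of $W$ and $G$, plus $A_WG$;
\item $A_W$ is a derivation;
\item $A_WW'=\E WW'$ for every $W'\in{\cal P}_{k'}$.
\end{itemize}

Choose an orthonormal basis $(W_i)$ of $\bigoplus_k{\cal P}_k$, with $W_i\in{\cal P}_{k_i}$. For any polynomial $h$ we get $A_{W_i}h(W)=(\partial_ih)(W)$, and so $\E W_ih(W)=\E(\partial_ih)(W)$. Thus the $W_i$ become independent standard normal variables. Their Hermite polynomials are their Wick products, and these span ${\cal K}_k$ by induction on $k$. Applying $\mathsf N$ to $W_iW_j$ also gives
\begin{equation}
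\nabla W_i\cdot\nabla W_j\to k_i\delta_{ij}\quad\mbox{in }L^2 .
\label{gram}
\end{equation}

Let $\gamma$ be the standard Gaussian product measure. A sequence $v$ with $\|(1+\mathsf N)^rv\|$ bounded for each $r$ thus corresponds to a function $\varphi\in L^2(\gamma)$ of countably many variables $z_i$. The sequence $A_{W_i}v$ corresponds to $\partial_i\varphi$. Moreover $\lim\|\nabla v\|^2=\E|\nabla\varphi|_{\mathfrak h}^2$, where $\mathfrak h$ is the Hilbert space with $|\zeta|_{\mathfrak h}^2=\sum_ik_i\zeta_i^2$.

Let $\psi$ correspond to $u$, and keep only the variables on which it depends. Then $\E\psi\ge\delta$, and the Hermite coefficients of $\psi$ obey
\begin{equation}
\sum_\alpha\rho^{-2\sum_ik_i\alpha_i}\,\psi_\alpha^2\le1 .
\label{decay}
\end{equation}

\subsection{The covariance of the derivatives}

Call a sequence $v$ \emph{admissible} if it is covariant, has the above norms bounded, and satisfies $\max_b\|\partial_bv\|\to0$. We show that $A_Wv$ then differs from an admissible sequence by a null sequence.

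We may assume that $\eta=\max_b|w(b,\cdot)|\to0$. For $k\ge2$ this follows from the bound on the operator norm. For $k=1$ we discard the entries of $w$ of modulus larger than $(\max_b\|\partial_bv\|)^{1/2}$, which changes $A_Wv$ by a null sequence.

Let $\partial_b^*=g_b-\partial_b$. Multiply each monomial $\partial^\alpha$ of $A_W$ on the left by
\[
\prod_{b:\ \alpha_b\ {\rm odd}}\frac{Y_b-\partial_b}{s}=\prod_{b:\ \alpha_b\ {\rm odd}}\Bigl(1+\frac{\partial_b^*}s\Bigr).
\]
The resulting operator $\tilde A$ commutes with each reflection $Y_b\mapsto-Y_b$, so $\tilde Av$ is covariant. Expanding the product gives
\[
\tilde A-A_W=\sum_{1\le|T|\le k}s^{-|T|}\,\partial_T^*D_T\partial_T .
\]
Here $T$ is a set of bonds, and $D_T$ is a constant-coefficient operator of order $k-|T|$ whose coefficient tensor has norm at most $k!\,\eta$. For $|T|=r$ we use the standard bounds
\begin{gather*}
\Bigl\|\sum_T\partial_T^*v_T\Bigr\|^2\le C_r\sum_T\|(1+\mathsf N)^{r/2}v_T\|^2,\qquad
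\sum_T\|\partial_Tv\|^2\le\|\mathsf N^{r/2}v\|^2,\\
\|D_Tv\|\le k!\,\eta\,\|\mathsf N^{(k-r)/2}v\| .
\end{gather*}
Applied in each chaos, they show that all the above norms of $(\tilde A-A_W)v$ are $O(\eta)$. Also $\max_b\|A_W\partial_bv\|\to0$, by interpolation between these norms. Hence $\tilde Av$ is admissible.

By induction, every derivative $\varphi=\partial^\alpha\psi$ corresponds to a covariant sequence.

\subsection{The comparison of the two replicas}

Put $V_i=\nabla W_i(g)-S\nabla W_i(g')$. Let $(\varsigma,z,z',\Gamma)$ be the limit in law of $S_C$, $(W_i(g))$, $(W_i(g'))$ and $(V_i\cdot V_j)$. All moments converge, and both $z$ and $z'$ have law $\gamma$. By (\ref{gram}), $\Gamma$ is a quadratic form with $0\le\Gamma(\zeta)\le4|\zeta|_{\mathfrak h}^2$. By (\ref{BL}),
\begin{equation}
\E\,(\zeta\cdot z-\zeta\cdot z')^2\le\E\,\Gamma(\zeta)\qquad(\zeta\in\mathfrak h).
\label{P1}
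\end{equation}
For every $\varphi=\partial^\alpha\psi$ we also have, almost surely,
\begin{equation}
\varphi(z')=\varsigma\,\varphi(z),\qquad\Gamma(\nabla\varphi(z))=0 .
\label{P2}
\end{equation}

To see this, let $v$ be the covariant sequence for $\varphi$. Take a polynomial $h$ with $\E(\varphi-h)^2+\E|\nabla(\varphi-h)|_{\mathfrak h}^2\le\varepsilon^2$. Then $v(g')=S_Cv(g)$ gives $\|h(z')-\varsigma h(z)\|\le2\varepsilon$, which proves the first identity as $\varepsilon\to0$. Differentiating the covariance relation gives $S\nabla v(g')=S_C\nabla v(g)$. Hence
\[
\sum_i\bigl\{\partial_ih(W(g'))-S_C\,\partial_ih(W(g))\bigr\}\,S\nabla W_i(g')-S_C\sum_i\partial_ih(W(g))\,V_i
\]
has limiting norm at most $2\varepsilon$. The first sum also has limiting norm at most $2\varepsilon$, by (\ref{gram}) and the first identity for the $\partial_i\varphi$. So $\E\,\Gamma(\nabla h(z))\le16\varepsilon^2$, which proves the second identity.

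Next let $\Phi$ be either $\psi$ or the $\mathfrak h$-valued function $\nabla\psi$. By (\ref{decay}), $\Phi$ and all its derivatives are Mehler transforms of $L^2$ functions. They are therefore entire in any finite set of coordinates, for almost every value of the others. By Taylor's formula, the closed span of $\{\partial^\alpha\Phi(z)\}_\alpha$ does not depend on those coordinates. Kolmogorov's zero--one law shows that this span is almost surely constant.

Call the span $\mathfrak s$ in the case $\Phi=\nabla\psi$. By (\ref{P2}), $\Gamma$ vanishes on $\mathfrak s$. By (\ref{P1}), $\zeta\cdot z=\zeta\cdot z'$ almost surely for each $\zeta\in\mathfrak s$. Each $\varphi=\partial^\alpha\psi$ has its gradient in $\mathfrak s$, and so is a function of these linear forms. Thus $\varphi(z')=\varphi(z)$.

By (\ref{P2}), all $\partial^\alpha\psi(z)$ now vanish on the event $\varsigma=-1$. Since $\psi\ne0$, the case $\Phi=\psi$ shows that this event has probability zero. Therefore $[\langle S_C\rangle]\to1$. This is the required contradiction, and Theorem 2 is proved.

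\section{Summary and discussion}

We have constructed a finite-range $\pm J$ Ising spin glass on $\Z^4$ with a critical interval on the Nishimori line. On this interval the domain-wall free energy tends neither to zero nor to infinity, and the effect of the boundary conditions decays no faster than a power. On the same lattice, Gaussian couplings give the sharp threshold (\ref{sharp}). The difference lies in (\ref{BL}): given a Gibbs sample, Gaussian couplings have a log-concave law, which leaves no room for a hidden integer. In particular, a sharp threshold cannot be derived from gauge symmetry and the Griffiths inequalities alone.

The model can also be read as a quantum code \cite{DKLP}. Put a qubit on each bond, and take the local even sets as $X$-type generators and the checks as $Z$-type generators. By Lemma 1 there are six logical qubits, represented by the six planes and the six analogues of $\Omega$. Each of these operators has at least $L^2$ disjoint parallel representatives, so the distance is at least $L^2$.

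The argument of \S4 applies unchanged when $\cal G$ is generated by the checks alone. Under independent bit flips, the optimal decoder thus misidentifies the logical bit $\ell$ with probability within $\varepsilon$ of $\frac12(1-\E|\vartheta_v(\sqrt v\,g)|)$, for every $L$ and every $v\in[v_1,v_2]$. This is the error probability of a single qubit encoded in an oscillator \cite{GKP}. The sharp threshold theorem for classical linear codes \cite{TZ} therefore does not extend to local stabilizer codes.

The construction uses four dimensions, interactions of high order and a very small $p$. At fixed $a$ we have determined the law of $\Delta_L$ only up to the error $\varepsilon$, and have not shown that it converges as $L\to\infty$. We do not know whether a critical phase can occur in two or three dimensions, or with pair interactions only. In particular, nothing is claimed about the nearest-neighbour $\pm J$ model.

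\appendix

\section{Derivation of Lemma 1}

Take an even set and count its bonds of each plaquette type modulo two. Summing all checks at a cube shows that the result is a cocycle. Its sum over $\Sigma_{ij}$ thus equals its sum over any parallel plane. For a local even set this sum is zero, since some parallel plane misses the set. So the listed vectors are orthogonal to $\cal C$.

Conversely, let $w$ be orthogonal to $\cal C$. Two bonds that differ only in idle entries form a local even set, so $w$ ignores those entries. Suppose that $b_1$ and $b_2$ each have a leg of colour $i$ at a terminal $t$. Let $b_1',b_2'$ be obtained by recolouring that leg to $1$. Then $b_1+b_1'+b_2+b_2'$ is a local even set, so $w(b_1)+w(b_1')$ depends only on $(t,i)$. Add to $w$ the checks $(t,i)$ for which this value is one. The new $w$ depends only on the type. By adding the sum of all checks at $(Q,+)$ where necessary, we also make $w$ vanish on the cube types.

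Now fix a link $e$, and take the bonds with colours $(1,1,1,1)$ on the six plaquettes containing $e$. Each cube containing $e$ receives two of their legs. Whenever these go to different terminals, add the bond with colours $(1,1,1,1)$ of that cube. The result is a local even set, so $\partial w(e)=0$.

Thus $w$ is a 2-cycle modulo two, and hence a sum of planes $\Sigma_{ij}$ and boundaries of cubes. The boundary of a cube is the sum of all checks at its two terminals. This proves the lemma.

\section{Derivation of Lemma 2}

We combine the Peierls argument for minimum-weight decoding \cite{DKLP} with the Efron--Stein inequality.

A closed path of length $r<L$ bounds a chain of at most $r^2$ plaquettes. Its pairing with $\alpha$ is therefore within $r^2/L^2$ of an integer. For $r\ge L$ this is trivially true. Decomposing into simple loops, we find that every integer cycle $z$ supported on at most $r$ links satisfies
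\begin{equation}
|e^{2\pi i(\alpha,z)}-1|\le2\pi r^2\|z\|_1/L^2 .
\label{area}
\end{equation}

Number the links by $j=1,2,\dots$ and give link $j$ the weight $1+2^{-j}$. Among the integer chains with boundary $\partial x$, let $\hat x$ have a support of least weight. This support is unique and has the least possible cardinality. It is a forest, since otherwise a multiple of a loop could be subtracted to remove a link. Hence $\hat x$ is unique, and it is a function of $\partial x$. Put $\Psi=e^{2\pi i(\alpha,x-\hat x)}$.

Resample one variable $\omega_y$, and denote the new objects by primes. Let $B$ be a box of links about $y$, of bounded size, outside which $x'=x$. Let $K$ be the connected component containing $B$ of
\[
B\cup{\rm supp}\,x\cup{\rm supp}\,\hat x\cup{\rm supp}\,\hat x' .
\]
The parts of $\hat x$ and $\hat x'$ outside $K$ have the same boundary and can be exchanged. By uniqueness they coincide. Inside $K$ we may replace $\hat x$ by $x$, and $\hat x'$ by $x'$, without changing the boundaries. Minimality therefore gives
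\[
|K|\le3\,|K\cap{\rm supp}\,x|+2|B| .
\]

There are at most $C^r$ connected sets of $r$ links containing $B$, and each has $2^r$ subsets. From any set of links we can select a fixed fraction on which the $x_e$ are independent. Also ${\rm Prob}(x_e\ne0)\le\eta$. For $\eta_0$ small enough, it follows that
\begin{equation}
{\rm Prob}(|K|=r)\le Ce^{-r}.
\label{peierls}
\end{equation}

Let $A=\sum_{e\in K}(|x_e|+|x_e'|)$. The value of a flow on a link of a forest is the total boundary charge on one side of that link. Thus $|\hat x_e|+|\hat x'_e|\le A$ on $K$. The cycle $z=(x-\hat x)-(x'-\hat x')$ is supported on $K$ and has $\|z\|_1\le2|K|A$. By (\ref{area}),
\[
|\Psi-\Psi'|\le4\pi L^{-2}\,|K|^3A\;1_{\{x\ne x'\}} .
\]

When $|K|=r$, the variable $A$ is bounded by the corresponding sum over a fixed ball with at most $Cr^4$ links. The sixteenth-moment assumption, (\ref{peierls}) and the Cauchy--Schwarz inequality then give $\E(|K|^3A)^8\le C$. Since ${\rm Prob}(x\ne x')\le C\eta$, H\"older's inequality yields $\E|\Psi-\Psi'|^2\le CL^{-4}\eta^{3/4}$.

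Summing over the $a^2L^4$ sites in the Efron--Stein inequality, we obtain
\[
1-|\E\Psi|^2\le Ca^2\eta^{3/4}.
\]
Let $\Psi_0$ be a point of the unit circle nearest to $\E\Psi$. Then $\E|\Psi-\Psi_0|^2\le2(1-|\E\Psi|^2)$, so $H=\Psi_0\,e^{2\pi i(\alpha,\hat x)}$ has the required property.

\end{document}
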